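\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem,hyperref}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\T}{^{\intercal}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Xs}{\mathbf{X}^{\star}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ws}{\mathbf{w}^{\star}}
\newcommand{\wo}{\mathbf{w}^{\circ}}
\newcommand{\xs}{\mathbf{x}^{\star}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ey}{\mathbf{e}_y}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
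\newcommand{\z}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Sharp Budget Thresholds for Adversarial Attacks on\\ Irrelevant Features in Sparse Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines what an adversary can achieve in $k$-sparse linear regression by perturbing only the features whose coefficients are zero. The $p$ clean features are sub-Gaussian, with an unknown covariance matrix whose eigenvalues are at least one. The adversary sees them, knows the regression vector, and moves each irrelevant feature by at most $\epsilon$ in root mean square. We show that support recovery has three regimes, separated exactly by $k\epsilon^2=1$ and $k\epsilon^2=2$. Suppose that each non-zero coefficient is at least of order $1/\sqrt{k}$ times the noise level. Below the first threshold, $\cO(k\log p)$ samples suffice in polynomial time. Between the thresholds, $\cO(k\log p)$ samples still determine the support, a new polynomial-time algorithm finds it from $\cO(k^2\log p)$ samples, and polynomial estimators of logarithmic degree fail with $o(k^2\log p)$ samples. Above the second threshold, no number of samples suffices. The algorithm then returns a list of $p^{\cO(k\epsilon^2)}$ sets that contains the support, and the order of this exponent is optimal. No incoherence or restricted eigenvalue condition is imposed on the corrupted features.
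\end{abstract}

\section{Introduction}
Small, deliberate changes to the input features can mislead a machine learning model. This happens at test time \cite{goodfellow}, and it also happens during training, where an attacker can change which features a learning algorithm selects \cite{xiao}. Sparse linear regression is the basic model of feature selection. It is therefore a natural place to ask exactly how much perturbation a learner can tolerate, and at what cost in samples and computation.

Maurya and Honorio \cite{maurya} studied support recovery when only adversarially perturbed features are available for training. They observed that their sample size requirement for the LASSO depends on the perturbation of the \emph{irrelevant} features, although these features play no part in generating the response. They also sought to separate the regimes that favor the learner from those that favor the adversary. Their theorem is a sufficient condition for one estimator, and it assumes mutual incoherence of the corrupted covariance matrix, which the adversary can destroy. It leaves open whether an attack on irrelevant features is an obstacle for every learner, how large such an attack must be, and what can still be done once the LASSO fails.

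We answer these questions. Normalize the clean covariance matrix so that its eigenvalues are at least one, and let $\epsilon$ bound the root mean square perturbation of each irrelevant feature. The outcome is decided by the number $a=k\epsilon^2$, as shown in Table \ref{tab:phases}. Both thresholds occur at $\epsilon$ of order $1/\sqrt{k}$, so the perturbation of each feature is tiny when $k$ is large. The attack that creates the middle regime is simple: \emph{add the average of the relevant features to every irrelevant feature}.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & $a<1$ & $1<a<2$ & $a>2$\\
\midrule
Samples, unlimited computation & $\Theta(k\log p)$ & $\Theta(k\log p)$ & impossible\\
Samples, polynomial time & $\Theta(k\log p)$ & $\Theta(k^2\log p)^{\dagger}$ & impossible\\
Shortest list containing the support & $1$ & $1$ & $p^{\Theta(a)}$\\
\bottomrule
\end{tabular}
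\caption{Support recovery for fixed $a$, with $k\le p^{1/2-c}$ and non-zero coefficients of order $\sigma/\sqrt{k}$, where $\sigma$ is the noise level. Order $k\log p$ samples are needed even without an attack \cite{wainwrightIT}. The lower bound marked $\dagger$ is proved for low-degree polynomial estimators. All other bounds hold without this restriction.}
\label{tab:phases}
\end{table}

\paragraph{Our Contributions:}
\begin{itemize}[leftmargin=0.45cm]
\item \textbf{Two exact thresholds:} We locate the statistical threshold at $a=2$ and the computational threshold at $a=1$ (Theorem \ref{thm:main}). The algorithms handle an unknown covariance matrix and an adversary that sees the whole clean design. The lower bounds use only standard Gaussian features and Gaussian attacks that treat each sample separately.
\item \textbf{An algorithm beyond restricted eigenvalues:} For $a>1$, the restricted eigenvalue of the corrupted design can be zero, and its covariance matrix can have about $p/k$ zero eigenvalues with $k$-sparse eigenvectors. We nevertheless recover the support in polynomial time against every attack with $a<2$. This is the main technical contribution.
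\item \textbf{A limit on the damage at every budget:} For $a>2$ the adversary can hide the support, but only among $p^{\cO(a)}$ candidates, which can be computed in time $p^{\cO(a)}$ (Theorem \ref{thm:list}). Thus it can erase $\Theta(a\log p)$ of the roughly $k\log p$ bits that describe the support, and no more.
\item \textbf{A matching lower bound for recovery:} We bound the estimation error of every low-degree polynomial directly. The bound matches the sample size $k^2\log p$ of the algorithm, including the logarithm.
\end{itemize}

\section{Preliminaries and Notation}
Let $\Xs\in\R^{n\times p}$ hold $n$ clean feature vectors as rows, and let $\y=\Xs\ws+\ey$, where $\ws$ has support $\cS$ of size $k$. Given a design $\X$, the LASSO is
\begin{equation}
\hat\w\in\arg\min_{\w\in\R^p}\ \frac1{2n}\norm{\y-\X\w}_2^2+\lambda\norm{\w}_1. \label{eq:lasso}
\end{equation}
For a clean Gaussian design satisfying mutual incoherence, it recovers $\cS$ from order $k\log p$ samples \cite{wainwright}. For $\X=\Xs+\bE$ with sub-Gaussian perturbations that are independent across samples, \cite{maurya} gives the sufficient sample size $k^2\log p$, and $k\log p$ in the Gaussian case. Both results require that every row of $\Sig_{\mathbf{x}_{\cS^c}\mathbf{x}_\cS}\Sig_{\mathbf{x}_\cS\mathbf{x}_\cS}^{-1}$, formed from the corrupted covariance, has $\ell_1$ norm bounded away from one from below. Other work on perturbed designs treats independent errors with known covariance \cite{loh}, or errors small enough for restricted isometry or restricted eigenvalue arguments to apply \cite{herman,rosenbaum}.

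Several algorithms tolerate ill-conditioned designs. Buhai \cite{buhai} allows arbitrary correlations among the irrelevant columns, provided that they are randomly rotated relative to the relevant ones. Chandrasekaran, Meka and Stavropoulos \cite{cms} allow any design, provided that the support is random and independent of it. Our adversary uses both the support and the relevant columns. Kelner, Koehler, Meka and Rohatgi \cite{kelner23,kelner24} handle a few outlying eigenvalues, and designs that satisfy a restricted eigenvalue condition after a diagonal rescaling. An adversary with $a>1$ can violate both conditions (Section \ref{sec:model}).

The closest lower bounds are those of \cite{kelner24} and of Buhai, Ding and Tiegel \cite{bdt}. They give low-degree evidence for a $k$-to-$k^2$ gap in sparse prediction, by a reduction from sparse PCA with a negative spike \cite{brennan}. In their instances the relevant features are nearly dependent among themselves. We use the same source of hardness, and show that it can be created with the relevant features left clean and independent, at the smallest possible budget. The $k$-to-$k^2$ separation of Chen, Li, Tian and Zhu \cite{chen} is different in kind. It is statistical, and it comes from letting the signal and the noise depend on the design.

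\textbf{Notation}: Vectors and matrices are bold and sets are calligraphic. We write $[p]=\{1,\dots,p\}$, $\cS(\w)$ for the support of $\w$, $\one_\cT$ for the indicator vector of $\cT$, and $\triangle$ for symmetric difference. The $i$th column of $\X$ is $\X_i$, and $\X_\cT$ collects the columns in $\cT$. The average of the entries of $\xs$ in $\cT$ is $\bar x^\star_\cT$. For $\bv\in\R^n$ we put $\norm{\bv}_n=\norm{\bv}_2/\sqrt n$. For a matrix, $\norm{\cdot}_\infty$ is the largest absolute entry. Finally, $\hat\Sig=\X\T\X/n$. In running times, an explicit convex program of polynomial size is counted as exactly solvable in polynomial time.

\section{A Generative Model for Attacks on Irrelevant Features}
\label{sec:model}
As in \cite{maurya}, the response is generated from the clean features, and the learner observes only
\begin{equation}
\y=\Xs\ws+\ey,\qquad \X=\Xs+\bE. \label{eq:model}
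\end{equation}
The adversary knows $\ws$ and all of $\Xs$, and it may randomize. We do not require the rows of $\bE$ to be independent, centered or sub-Gaussian.

Two examples show what perturbations of variance near $1/k$ can do. Let the clean rows be $\xs\sim\cN(\mathbf 0,\I)$, and let $\ws=\beta\one_\cS$ with $\beta>0$. First, add $\theta\bar x^\star_\cS-\bar x^\star_{\cS^c}$ to every irrelevant feature, where $\theta>1$. This has variance $\theta^2/k+1/(p-k)$. The vector $\one_{\cS^c}/(\theta(p-k))-\one_\cS/k$ then lies in the kernel of $\X$, and a small step along it lowers the $\ell_1$ norm of any vector with the signs of $\ws$. So no solution of Eq.~\eqref{eq:lasso} has the correct signs, for any $n$ and any $\lambda>0$.

Second, split the irrelevant features into blocks of size $k$, and subtract from each feature the average of its block. This has variance $1/k$, and it gives the corrupted covariance one $k$-sparse null vector per block. No rescaling of the features removes these dependencies.

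\subsection{Assumptions}
Throughout, $1\le k=|\cS|<p$, $\min_{i\in\cS}|\ws_i|\ge\beta>0$ and $\norm{\ws}_2\le B$. The bound $B$ enters only running times and list sizes, through $\log(2+B/\beta)$.

\begin{assumption}[Clean Features]\label{as:x}
The rows of $\Xs$ are independent copies of a zero mean vector $\xs$ with covariance $\Sig\succeq\I$. For some $K\ge1$, we have $\Sig_{ii}\le K^2$ for all $i$, and $\E\exp(\bm\alpha\T\xs)\le\exp(K^2\bm\alpha\T\Sig\bm\alpha/2)$ for all $\bm\alpha\in\R^p$.
\end{assumption}

The condition $\Sig\succeq\I$ is a choice of units. If instead $\Sig\succeq C_{\min}\I$, divide the features by $\sqrt{C_{\min}}$. The quantity $a$ below then becomes $k\epsilon^2/C_{\min}$. The largest eigenvalue of $\Sig$ is not restricted.

\begin{assumption}[Noise]\label{as:noise}
The entries of $\ey$ are independent, zero mean and sub-Gaussian with variance proxy $\sigma^2>0$, and $\ey$ is independent of $(\Xs,\bE)$.
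\end{assumption}

\begin{assumption}[Adversarial Perturbation]\label{as:e}
We have $\bE_\cS=\mathbf 0$. With probability at least $1-1/p$, every column satisfies $\norm{\bE_i}_n\le\epsilon$, where $0<\epsilon\le2$. We call $a=k\epsilon^2$ the \emph{budget}.
\end{assumption}

The learner knows $k,\epsilon,\beta,B,\sigma$ and $K$, but not $\Sig$. Assumption \ref{as:e} covers every attack on the irrelevant features that moves each sample by at most $\epsilon$ in $\ell_\infty$ norm. It also covers the Gaussian attacks used in our lower bounds.

\begin{lemma}\label{lem:admissible}
Suppose that $\bE_\cS=\mathbf 0$ and that the rows of $\bE$ are i.i.d.\ zero mean Gaussian vectors whose entries have variance at most $\theta\epsilon^2$, where $0<\theta<1$. Then Assumption \ref{as:e} holds whenever $n\ge16\log(p)/(1-\theta)^2$.
\end{lemma}

\section{Our Theoretical Analysis}
Let $n_\beta=\sigma^2\log(p)/\beta^2$. Up to a constant, this many samples are needed to detect the smallest coefficient even without an attack \cite{wainwrightIT}. We say that a procedure \emph{recovers} $\cS$ if it outputs $\cS$ with probability at least $1-\cO(1/p)$ whenever Assumptions \ref{as:x}--\ref{as:e} hold. The letter $C$ denotes a constant that depends only on $K$.

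\begin{theorem}\label{thm:main}
The following guarantees hold against every attack with budget $a$.
\begin{enumerate}[leftmargin=0.7cm]
\item Let $a<1$ and $\gamma=1-\sqrt a$. If $n\ge C(\gamma^{-2}k\log p+\gamma^{-6}n_\beta)$, then a sequence of $\lfloor\log_4k\rfloor+1$ weighted LASSO problems recovers $\cS$.
\item Let $a<2$ and $\gamma=1-\sqrt{a/2}$. If $n\ge C(\gamma^{-2}k\log p+\gamma^{-4}n_\beta)$, then a search over all sets of size $k$ recovers $\cS$.
\item Under the conditions of claim 2, if also $n\ge Ck^2\log p$, then $\cS$ can be recovered in time polynomial in $n$, $p$ and $\log(2+B/\beta)$. Without this extra condition, the running time grows by a factor of at most $\exp\big(C\log(2+B/\beta)\,k^2\log^3(p)/n\big)$.
\end{enumerate}
Conversely, let $\xs\sim\cN(\mathbf 0,\I)$ and $\ws=\beta\one_\cS$, and fix any noise distribution.
\begin{enumerate}[leftmargin=0.7cm,start=4]
\item Let $\cS$ be uniform among the sets of size $k$, and let the adversary add $\bar x^\star_\cS$ to every irrelevant feature of every sample. If each coordinate of $\mathbf f(\X,\y)\in\R^p$ is a polynomial of degree at most $D$, where $D\ge1$, then
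\begin{equation}
\E\norm{\mathbf f(\X,\y)-\ws}_2^2\ge(1-16\zeta)\,k\beta^2,\qquad \zeta=\frac{Dk^2}{p}\exp\Big(\frac{\sqrt{D(n+D)}}{k}\Big). \label{eq:lowdeg}
\end{equation}
This attack is Gaussian with variance $1/k$ per feature.
\item There are $\lfloor p/k\rfloor$ disjoint supports, each with a Gaussian attack of variance at most $2/k$ per feature, under which $(\X,\y)$ has the same distribution. For every $n$, every estimator is therefore correct with probability at most $1/\lfloor p/k\rfloor$ under one of them.
\end{enumerate}
\end{theorem}

By Lemma \ref{lem:admissible}, the attack in claim 4 is allowed for every fixed $a>1$, and those in claim 5 for every fixed $a>2$, once $n$ exceeds a constant multiple of $\log p$. Claims 2 and 5 therefore show that the statistical threshold is exactly $2$.

To read claim 4, note that $k\beta^2$ is the error of the estimate $\mathbf 0$. If $k\to\infty$, $k\le p^{1/2-c}$, $n=o(k^2\log p)$ and $D=\cO(\log p)$, then $\zeta\to0$, so no such polynomial improves on $\mathbf 0$ by a constant factor. Polynomials of logarithmic degree are a standard proxy for efficient estimators \cite{schramm}. In this sense, neither the threshold $1$ in claim 1 nor the sample size in claim 3 can be improved. More generally, for $k\le p^{1/4}$ and $n\ge k\log p$, Eq.~\eqref{eq:lowdeg} rules out degree up to $k^2\log^2(p)/(200n)$. This agrees with the exponent in claim 3 up to logarithmic factors.

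Claim 4 is evidence, and not a proof, that all polynomial-time algorithms fail. We regard it as such only when the noise is not negligible, since lattice methods can beat low-degree predictions in noiseless problems \cite{zadik}. The attack also makes every row of $\Sig_{\mathbf{x}_{\cS^c}\mathbf{x}_\cS}\Sig_{\mathbf{x}_\cS\mathbf{x}_\cS}^{-1}$ have $\ell_1$ norm exactly one. It thus lies on the boundary of the region covered by \cite{maurya}.

Our second theorem describes what survives beyond the statistical threshold.

\begin{theorem}\label{thm:list}
\leavevmode
\begin{enumerate}[leftmargin=0.7cm]
\item Let Assumptions \ref{as:x}--\ref{as:e} hold with any budget $a$, and let $n\ge C(k^2\log p+(1+a)n_\beta)$. There is an algorithm that outputs at most $L=(p\log(2+B/\beta))^{\cO(a)}$ sets of size $k$, one of which is $\cS$ with probability at least $1-\cO(1/p)$. Its running time is $L$ times a polynomial in $n$, $p$ and $\log(2+B/\beta)$.
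\item Let $a>2$ and $r=\max\{1,\lfloor a/8\rfloor\}$, and let $n$ be any sample size above a suitable multiple of $\log p$ that depends on $a$. If a procedure outputs at most $L$ sets, and these include $\cS$ with probability at least $1/2$ under every attack with budget $a$, then $L\ge\frac12\lfloor p/k\rfloor^{r}$.
\end{enumerate}
\end{theorem}

\paragraph{Proof Sketch.} The proofs of the lemmas are in Appendix \ref{app}. The argument has the following parts.
\begin{itemize}[leftmargin=0.45cm]
\item All upper bounds are deterministic on one event of high probability (Section \ref{sec:event}).
\item A set that differs from $\cS$ in fewer than $1/\epsilon^2$ positions can be corrected by convex programming. For $a<1$ the empty set qualifies (Section \ref{sec:refine}).
\item For $a<2$, two sets that could each be the clean one must be jointly well-conditioned. Least squares can then choose between them (Section \ref{sec:select}).
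\item A semidefinite program supplies the curvature that the attack removed. To use it, we must guess a few columns at each scale of the error. The number of guesses, summed over all scales, is $\cO(a)$ (Section \ref{sec:list}).
\item The lower bounds come from attacks that copy block averages (Section \ref{sec:lower}).
\end{itemize}

\subsection{A High-Probability Event}
\label{sec:event}
Let $\wo$ be the least squares fit of $\y$ on $\X_\cS$, extended by zeros, and let $\g=\X\T(\y-\X\wo)/n$. Then $\g_\cS=\mathbf 0$. For a constant $C_0$, put
\[
\delta=C_0\sqrt{\frac{k\log p}{n}},\qquad \eta=C_0\sqrt{\frac{\log p}{n}},\qquad \nu=C_0\sigma\sqrt{\frac{\log p}{n}}.
\]

\begin{lemma}\label{lem:event}
There is a $C_0$, depending only on $K$, with the following property. If $\delta\le1/4$, then with probability at least $1-\cO(1/p)$ we have $\max_i\norm{\bE_i}_n\le\epsilon$ and
\begin{gather}
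\norm{\X\h}_n\ge(1-\delta)\norm{\h}_2-\epsilon\norm{\h_{\cS^c}}_1\quad\text{whenever }\norm{\h}_1\le3\sqrt k\norm{\h}_2, \label{eq:G1}\\
\norm{\X^{\star\intercal}\Xs/n-\Sig}_\infty\le\eta, \label{eq:G2}\\
\max\big\{\norm{\X\T\ey/n}_\infty,\ \norm{\wo-\ws}_\infty,\ \norm{\g}_\infty\big\}\le\nu. \label{eq:G3}
\end{gather}
\end{lemma}

We work on this event in Sections \ref{sec:refine}--\ref{sec:list}. Each sample size condition in the upper bounds gives $\delta\le1/8$ when $C$ is large.

\subsection{Recovery Below the First Threshold}
\label{sec:refine}
Given a set $\cT$ and $\gamma\in(0,1]$, a \emph{refinement step} computes
\begin{equation}
\hat\w\in\arg\min_\w\ \frac12\norm{\y-\X\w}_n^2+\frac{2\nu}{\gamma}\norm{\w_{\cT^c}}_1,\qquad \cT^+=\{i:|\hat\w_i|>\beta/2\}. \label{eq:refine}
\end{equation}
This is a step of Zhang's multi-stage convex relaxation \cite{zhang}. We need a version of its analysis that keeps the exact constant in the budget.

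\begin{lemma}\label{lem:refine}
Let $\delta\le\gamma/4$ and $\beta\ge512\nu/\gamma^3$. If $d=|\cT\triangle\cS|$ satisfies $d\le k$ and $\epsilon\sqrt d\le1-\gamma$, then $|\cT^+\triangle\cS|\le d/4$. Consequently, $\lfloor\log_4k\rfloor+1$ refinement steps turn $\cT$ into $\cS$.
\end{lemma}

For $\cT=\emptyset$ we have $\epsilon\sqrt d=\sqrt a$. Taking $\gamma=1-\sqrt a$ proves claim 1 of Theorem \ref{thm:main}.

\subsection{Choosing Among Candidate Supports}
\label{sec:select}
Let $a<2$ and $\gamma=1-\sqrt{a/2}$. A small residual is not enough to identify $\cS$, because an adversary with $a>1$ can make $k$ irrelevant features, with larger coefficients, reproduce the signal exactly. We therefore first test whether a candidate could be the clean set. Say that $\cT$ \emph{withstands} $\cT'$ if
\begin{equation}
\gamma^{-1}\norm{\X\h}_n^2+2(1-\gamma)\norm{\h_{\cT'\setminus\cT}}_2^2\ge(1-\gamma/2)\norm{\h}_2^2\quad\text{for all $\h$ supported on }\cT\cup\cT'. \label{eq:withstand}
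\end{equation}
This can be checked by one eigenvalue computation. Given a family $\cL$ of sets of size $k$, the \emph{selection rule} keeps the sets that withstand every member of $\cL$. Among these, it returns the one with the smallest least squares residual.

\begin{lemma}\label{lem:select}
Let $\delta\le\gamma/4$ and $\beta\ge6\nu/\gamma^2$. For every family $\cL$ of sets of size $k$ that contains $\cS$, the selection rule returns $\cS$.
\end{lemma}

The constant $2$ appears because the sets $\cT'\setminus\cT$ and $\cT\setminus\cT'$ are disjoint. When Eq.~\eqref{eq:withstand} is added to its mirror image, the curvature on the right is counted twice, while each coordinate is charged for the attack at most once. Taking $\cL$ to be all sets of size $k$ proves claim 2.

\subsection{Building a Short List of Candidates}
\label{sec:list}
The corrupted matrix $\hat\Sig$ may have no curvature in some sparse directions. We search for a positive semidefinite matrix $\M$ with small diagonal that restores it. If we also knew $\M^{1/2}\ws$, we could treat this vector as a set of extra measurements, and the problem would be well-conditioned. Since the columns of $\M^{1/2}$ are short, this vector is close to a combination of a few of them, which we can guess.

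The approximation step is Maurey's empirical method \cite[Theorem 0.0.2]{vershynin}. Guessing such an approximation and then solving a convex program is an idea from the computation of equilibria \cite{lmm,barman}. Our semidefinite constraint is related to the dual of the sparse PCA relaxation in \cite{daspremont}. The difficulty here is that one guess only halves the error. Spending $\cO(a)$ columns on every halving would not give polynomial time, so we recompute $\M$ in each round and make it small on the coordinates already found.

Let $R_*=\frac\beta4\sqrt{k/(1+a)}$. Let $\tau$ be the least positive integer with $2^\tau R_*\ge B$, and put $R_t=2^{\tau-t}R_*$ for every integer $t$. Since $1+a\le5k$, we have $\tau=\cO(\log(2+B/\beta))$. A \emph{hint} is a finite sequence of triples $(t,i,\xi)\in\{0,\dots,\tau-1\}\times[p]\times\{-1,0,1\}$. Given a hint, start from $\bu_0=\mathbf 0$ and carry out the following round for $t=0,\dots,\tau-1$.
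\begin{enumerate}[label=(\alph*),leftmargin=0.8cm]
\item With $\cA_t=\cS(\bu_t)$, find symmetric matrices $\M,\N$ that solve
\begin{equation}
\begin{gathered}
\text{minimize }\sum_{i\in\cA_t}\M_{ii}\quad\text{subject to}\\
\M\succeq\mathbf 0,\qquad \max_i\M_{ii}\le\epsilon^2,\qquad \norm{\N}_\infty\le\frac1{900k},\qquad 2\hat\Sig+2\M+\N\succeq\I.
\end{gathered}
\label{eq:sdp}
\end{equation}
Put $\bU=\M^{1/2}$ and $\bar\bU_i=\bU_i/\norm{\bU_i}_2$, with $\bar\bU_i=\mathbf 0$ if $\bU_i=\mathbf 0$.
\item Let $(t,i_1,\xi_1),\dots,(t,i_m,\xi_m)$ be the triples of the hint that begin with $t$. Put
\[
\z=\frac{R_t}{30\sqrt m}\sum_{l=1}^m\xi_l\bar\bU_{i_l},\qquad\text{with $\z=\mathbf 0$ if $m=0$.}
\]
\item Find any $\bv\in\R^p$ such that
\begin{equation}
\norm{\bv-\bu_t}_1\le\sqrt{2k}\,R_t,\qquad \norm{\X\T(\y-\X\bv)/n}_\infty\le\nu,\qquad \norm{\bU(\bv-\bu_t)-\z}_2\le\frac{R_t}{30}. \label{eq:feas}
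\end{equation}
\item Let $\bu_{t+1}$ be a sparsest vector within Euclidean distance $R_t/3$ of $\bv$. It is obtained by deleting the smallest entries of $\bv$.
\end{enumerate}
After the last round, apply $\lfloor\log_4k\rfloor+1$ refinement steps with $\gamma=1/2$ to $\{i:|(\bu_\tau)_i|>\beta/2\}$. Output the resulting set if it has size $k$. Ties are broken by a fixed rule, and a run is abandoned if one of its programs is infeasible. The list $\cL$ consists of the outputs for all hints of length at most $45000a$. We have not optimized this constant.

For the analysis, let $k_t$ be the least number of entries of $\ws$ that must be kept so that the remaining entries have Euclidean norm at most $R_t$. Put $d_t=k_t-k_{t-1}$. Then $d_t\ge0$ and $\sum_td_t=k$. We maintain the invariant
\begin{equation}
\norm{\bu_t-\ws}_2\le R_t,\qquad |\cA_t|\le k_{t+2}, \label{eq:inv}
\end{equation}
which holds at $t=0$. We also assume that
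\begin{equation}
\eta\le\frac1{900k},\qquad \beta\ge4096\sqrt{1+a}\,\nu. \label{eq:cond}
\end{equation}
Both inequalities follow from the sample size in Theorem \ref{thm:list}. The next lemma shows that a good guess halves the error.

\begin{lemma}\label{lem:round}
Assume Eq.~\eqref{eq:cond}. Then the program in Eq.~\eqref{eq:sdp} is feasible, with value at most $\epsilon^2|\cA_t\setminus\cS|$. If Eq.~\eqref{eq:inv} holds at some $t<\tau$ and
\begin{equation}
\norm{\bU(\ws-\bu_t)-\z}_2\le R_t/30, \label{eq:guess}
\end{equation}
then Eq.~\eqref{eq:feas} is feasible and Eq.~\eqref{eq:inv} holds at $t+1$.
\end{lemma}

The following lemma is the key step. The cost of a round depends only on the number of coefficients at the current scale and, with geometrically decreasing weights, at finer scales.

\begin{lemma}\label{lem:cost}
There are absolute constants $c_0,c_1,\ldots\ge0$ with sum $5$ such that the following holds. If Eq.~\eqref{eq:cond} holds and Eq.~\eqref{eq:inv} holds at $t$, then Eq.~\eqref{eq:guess} can be achieved with $m_t$ triples, where
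\[
m_t\le9000\,\epsilon^2\sum_{j\ge0}c_jd_{t+j}.
\]
\end{lemma}

The matrix $\bU$ in round $t$ depends only on the data and on the triples of earlier rounds. We can therefore build a hint one round at a time, using the two lemmas, so that Eq.~\eqref{eq:inv} holds up to $t=\tau$. Its length is
\[
\sum_tm_t\le9000\,\epsilon^2\sum_{j\ge0}c_j\sum_td_{t+j}\le45000\,a.
\]
For this hint, $\norm{\bu_\tau-\ws}_2\le R_*$. Thresholding at $\beta/2$ then makes $d\le4R_*^2/\beta^2=k/(4(1+a))$ mistakes, so $d\le k$ and $\epsilon\sqrt d\le1/2$. By Lemma \ref{lem:refine} with $\gamma=1/2$, the run outputs $\cS$. There are at most $(3p\tau+1)^{45000a}$ hints, which proves the first part of Theorem \ref{thm:list}.

For $a<2$ the list has polynomial size. Applying the selection rule to it, and using Lemma \ref{lem:select}, proves the first sentence of claim 3. The second sentence follows in the same way from the next lemma.

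\begin{lemma}\label{lem:tradeoff}
Suppose that $\eta>1/(900k)$, $\delta\le1/8$ and $\beta\ge4096\sqrt{1+a}\,\nu$. Then a list containing $\cS$ can be computed by enlarging the set of hints by a factor of $\exp(\cO(\tau k^2\eta^2\log^2p))$.
\end{lemma}

\subsection{Attacks That Attain the Thresholds}
\label{sec:lower}
Consider the attack in claim 4. Let $\bm\mu=\Xs\one_\cS/k$ and $\G=\Xs-\bm\mu\one_\cS\T$. Then
\begin{equation}
\X=\G+\bm\mu\one_{[p]}\T,\qquad \y=\beta k\bm\mu+\ey. \label{eq:rep}
\end{equation}
Given $\cS$, the rows of $\G$ are i.i.d.\ $\cN(\mathbf 0,\I-\one_\cS\one_\cS\T/k)$, and $\bm\mu\sim\cN(\mathbf 0,\I/k)$ is independent of $\G$. Hence $(\bm\mu,\ey)$ is independent of $(\cS,\G)$. In particular, all $p$ features now have the same covariance with the response. The only trace of $\cS$ is the negative spike in $\G$.

\begin{lemma}\label{lem:lowdeg}
Let $\zeta$ be as in Eq.~\eqref{eq:lowdeg}. For every $j\in[p]$ and every polynomial $f$ of degree at most $D$,
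\[
\E\big(f(\G)-1\{j\in\cS\}\big)^2\ge(1-16\zeta)\,k/p.
\]
\end{lemma}

The proof combines the Hermite computation for the spiked Wishart model \cite{bkw} with the use of Jensen's inequality introduced by Schramm and Wein \cite{schramm}. By Eq.~\eqref{eq:rep}, once $(\bm\mu,\ey)$ is fixed, each coordinate of $\mathbf f(\X,\y)/\beta$ is a polynomial of degree at most $D$ in $\G$. Summing Lemma \ref{lem:lowdeg} over $j$ and averaging over $(\bm\mu,\ey)$ proves claim 4.

With twice the variance, the adversary can also remove the original average of a block of irrelevant features. That block then cannot be told apart from the relevant one.

\begin{lemma}\label{lem:blocks}
Let $\xs\sim\cN(\mathbf 0,\I)$ and let $r\in[k]$. There are $\lfloor p/k\rfloor^r$ sets $\cS$ of size $k$, each with an attack on $\cS^c$, such that the distribution of $(\X,\y)$ under $\ws=\beta\one_\cS$ is the same for all of them. The attacks have i.i.d.\ zero mean Gaussian rows with variance at most $2/\lfloor k/r\rfloor$ per feature. For $r=1$ the sets are disjoint.
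\end{lemma}

The case $r=1$ is claim 5. For the second part of Theorem \ref{thm:list}, take $r=\max\{1,\lfloor a/8\rfloor\}$, which is at most $k$. The variance is at most $(2/a)\epsilon^2$ if $a<8$, and at most $4r/k\le\epsilon^2/2$ otherwise. So Lemma \ref{lem:admissible} applies. The output has the same distribution under all the supports, so the probabilities that it includes each of them add up to at most $L$. This gives $L\ge\frac12\lfloor p/k\rfloor^r$, and completes the proofs of both theorems.

\section{Concluding Remarks}
The upper bounds use only the event of Lemma \ref{lem:event}, so they extend to two stronger adversaries. If the adversary also sees $\ey$, which remains independent of $\Xs$, then Eq.~\eqref{eq:G3} holds with $\nu$ increased by $\epsilon\norm{\ey}_n$. If it also perturbs the relevant features, and the rows of $\Xs$ with only that perturbation added satisfy Assumption \ref{as:x}, then we may treat this matrix as the clean design. In that case $\nu$ increases by $(K+3)\norm{\bE_\cS\ws_\cS}_n$. In both cases the guarantees persist when a bound on the increase is known and is a small enough multiple of $\beta$.

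Two questions remain. The polynomial in claim 3 has a very large degree, and a practical algorithm for $1<a<2$ would be valuable. It would also be interesting to learn whether the same factor of two separates the computational and statistical budgets in other selection problems, such as sparse classification and graphical models.

\newpage
\appendix
\begin{center}{\Large\textbf{Supplementary Material}}\end{center}

\section{Appendix}
\label{app}

\subsection{Proof of Lemma \ref{lem:admissible}}
\begin{proof}
Each $\norm{\bE_i}_n^2$ is at most $\theta\epsilon^2$ times a $\chi^2_n/n$ variable. For $0<u<1$ we have $\P[\chi_n^2/n\ge1+u]\le e^{-nu^2/8}$. Take $u=1-\theta$, so that $\theta(1+u)\le1$. The probability that some column exceeds the bound is at most $pe^{-n(1-\theta)^2/8}\le1/p$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:event}}
We use the matrix deviation inequality (\cite{lmpv}; see also \cite[Section 9.1]{vershynin}). Let $\mathbf Z\in\R^{n\times p}$ have independent isotropic rows with sub-Gaussian norm at most $\kappa$, and let $\mathcal V$ be a symmetric subset of the Euclidean unit ball. Then for $u\ge0$, with probability at least $1-2e^{-u^2}$,
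\[
\sup_{\bv\in\mathcal V}\big|\norm{\mathbf Z\bv}_n-\norm{\bv}_2\big|\le\frac{C'\kappa^2}{\sqrt n}\Big(\E\sup_{\bv\in\mathcal V}\bm\omega\T\bv+u\Big),
\]
where $\bm\omega\sim\cN(\mathbf 0,\I)$ and $C'$ is an absolute constant.

\begin{proof}
The bound on the columns of $\bE$ is Assumption \ref{as:e}. Apply the inequality above with $\mathbf Z=\Xs\Sig^{-1/2}$, $\kappa=\cO(K)$, $u=\sqrt{\log p}$ and
\[
\mathcal V=\{\Sig^{1/2}\h:\ \norm{\Sig^{1/2}\h}_2\le1,\ \norm{\h}_1\le3\sqrt k\}.
\]
The expected supremum is at most $3\sqrt k\,\E\norm{\Sig^{1/2}\bm\omega}_\infty\le3K\sqrt{2k\log(2p)}$. So the deviation is at most $\delta$ if $C_0$ is large. Let $\h\ne\mathbf 0$ satisfy $\norm{\h}_1\le3\sqrt k\norm{\h}_2$, and scale it so that $\norm{\Sig^{1/2}\h}_2=1$. Then $\norm{\h}_2\le1$ and $\Sig^{1/2}\h\in\mathcal V$. Hence $\norm{\Xs\h}_n\ge1-\delta\ge(1-\delta)\norm{\h}_2$. Since $\norm{\bE\h}_n\le\epsilon\norm{\h_{\cS^c}}_1$, Eq.~\eqref{eq:G1} follows.

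Each product $\xs_i\xs_j$ has sub-exponential norm $\cO(K^4)$. Bernstein's inequality and a union bound over the $p^2$ entries give Eq.~\eqref{eq:G2}, since $\eta\le\delta\le1/4$. It follows that $\norm{\X_i}_n\le K+3$ for all $i$.

Now condition on $(\Xs,\bE)$ satisfying these bounds. By Eq.~\eqref{eq:G1}, the least singular value of $\X_\cS$ is at least $\frac34\sqrt n$. Let $\mathbf P$ be the projection onto the orthogonal complement of its column space. The three vectors in Eq.~\eqref{eq:G3} are
\[
\X\T\ey/n,\qquad(\X_\cS\T\X_\cS)^{-1}\X_\cS\T\ey\ \text{ (extended by zeros)},\qquad \X\T\mathbf P\ey/n.
\]
Each of their coordinates has the form $\bv\T\ey$ with $\norm{\bv}_2\le(K+3)/\sqrt n$. By Assumption \ref{as:noise}, it exceeds $\nu$ in absolute value with probability at most $2/p^2$, provided that $C_0\ge2(K+3)$. A union bound over at most $3p$ coordinates proves Eq.~\eqref{eq:G3}.
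\end{proof}

\subsection{Proof of Lemma \ref{lem:refine}}
\begin{proof}
A minimizer in Eq.~\eqref{eq:refine} exists, since eliminating $\w_\cT$ leaves an ordinary LASSO problem. Put $\lambda=2\nu/\gamma$ and $\h=\hat\w-\wo$. Comparing the objective at $\hat\w$ and at $\wo$, and using $\g_\cS=\mathbf 0$, gives
\begin{align*}
\tfrac12\norm{\X\h}_n^2&\le\g\T\h+\lambda\big(\norm{\wo_{\cT^c}}_1-\norm{\hat\w_{\cT^c}}_1\big)\\
&\le\nu\norm{\h_{\cS^c}}_1+\lambda\big(\norm{\h_{\cS\setminus\cT}}_1-\norm{\h_{\cS^c\setminus\cT}}_1\big)\\
&=\lambda\norm{\h_{\cS\triangle\cT}}_1-(\lambda-\nu)\norm{\h_{\cS^c}}_1.
\end{align*}
Therefore
\begin{equation}
\norm{\X\h}_n^2\le2\lambda\sqrt d\,\norm{\h}_2,\qquad \norm{\h_{\cS^c}}_1\le\frac{\sqrt d}{1-\gamma/2}\norm{\h}_2. \label{eq:basic}
\end{equation}
As $d\le k$, we get $\norm{\h}_1\le3\sqrt k\norm{\h}_2$. So Eq.~\eqref{eq:G1} applies. Since $1-\gamma\le(1-\gamma/2)^2$, it gives
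\[
\norm{\X\h}_n\ge\Big(1-\frac\gamma4-\frac{1-\gamma}{1-\gamma/2}\Big)\norm{\h}_2\ge\frac\gamma4\norm{\h}_2.
\]
Together with Eq.~\eqref{eq:basic}, this yields $\norm{\h}_2\le64\nu\sqrt d/\gamma^3\le\beta\sqrt d/8$. By Eq.~\eqref{eq:G3}, $|\wo_i|\ge3\beta/4$ for $i\in\cS$. Hence every $i\in\cT^+\triangle\cS$ has $|\h_i|\ge\beta/4$, and there are at most $d/4$ such indices. The hypotheses then hold again for $\cT^+$. After $\lfloor\log_4k\rfloor+1$ steps the number of mistakes is less than one.
\end{proof}

\subsection{Proof of Lemma \ref{lem:select}}
\begin{proof}
We first show that $\cS$ withstands every set $\cT$ of size $k$. If $\h$ is supported on $\cS\cup\cT$, then $\norm{\h}_1\le\sqrt{2k}\norm{\h}_2$, and Eq.~\eqref{eq:G1} gives
\[
(1-\gamma/4)\norm{\h}_2\le\norm{\X\h}_n+\sqrt a\,\norm{\h_{\cT\setminus\cS}}_2.
\]
Square both sides, and use $(x+y)^2\le x^2/\gamma+y^2/(1-\gamma)$ and $a=2(1-\gamma)^2$. The result is Eq.~\eqref{eq:withstand} for the pair $(\cS,\cT)$. So the rule keeps $\cS$.

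Let $\cT\ne\cS$ be another set that is kept. Then $\cS$ and $\cT$ withstand each other. Adding the two inequalities gives, for all $\h$ supported on $\cS\cup\cT$,
\[
2\gamma^{-1}\norm{\X\h}_n^2+2(1-\gamma)\norm{\h_{\cS\triangle\cT}}_2^2\ge(2-\gamma)\norm{\h}_2^2,
\]
and hence $\norm{\X\h}_n^2\ge\gamma^2\norm{\h}_2^2/2$.

Let $d=|\cT\setminus\cS|=|\cS\setminus\cT|\ge1$. Take any $\bu$ supported on $\cT$, and put $\h=\bu-\wo$. The coordinates in $\cS\setminus\cT$ show that $\norm{\h}_2\ge\sqrt d(\beta-\nu)\ge5\nu\sqrt d/\gamma^2$. Therefore
\[
\norm{\y-\X\bu}_n^2-\norm{\y-\X\wo}_n^2=\norm{\X\h}_n^2-2\g\T\h\ge\frac{\gamma^2}2\norm{\h}_2^2-2\nu\sqrt d\,\norm{\h}_2>0.
\]
So $\cS$ has a strictly smaller residual than $\cT$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:round}}
\begin{proof}
Let $\M^\star=\bE\T\bE/n$ and $\N^\star=\Sig-\X^{\star\intercal}\Xs/n$. For every $\h$ we have $\norm{\Xs\h}_n^2\le2\norm{\X\h}_n^2+2\norm{\bE\h}_n^2$. Hence
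\[
2\hat\Sig+2\M^\star+\N^\star\succeq\Sig\succeq\I.
\]
Also $\norm{\N^\star}_\infty\le\eta$, and the diagonal of $\M^\star$ is at most $\epsilon^2$ and vanishes on $\cS$. So $(\M^\star,\N^\star)$ is feasible for Eq.~\eqref{eq:sdp}, with value at most $\epsilon^2|\cA_t\setminus\cS|$. The feasible set is compact, so the minimum is attained.

Write $R=R_t$. By Eq.~\eqref{eq:inv}, the vector $\ws-\bu_t$ has at most $2k$ non-zero entries and norm at most $R$. Together with Eqs.~\eqref{eq:G3} and \eqref{eq:guess}, this shows that $\ws$ satisfies Eq.~\eqref{eq:feas}. Let $\bv$ be any solution and put $\h=\bv-\ws$. By the triangle inequality,
\[
\norm{\h}_1\le\sqrt{8k}\,R,\qquad\norm{\hat\Sig\h}_\infty\le2\nu,\qquad\norm{\bU\h}_2\le R/15.
\]
By Eq.~\eqref{eq:cond}, $R\ge2R_*\ge2048\nu\sqrt k$. The last constraint in Eq.~\eqref{eq:sdp} now gives
\begin{equation}
\norm{\h}_2^2\le2\h\T\hat\Sig\h+2\norm{\bU\h}_2^2+\h\T\N\h\le4\nu\sqrt{8k}\,R+\frac{8R^2}{900}+\frac{8R^2}{900}\le\frac{R^2}{36}. \label{eq:contract}
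\end{equation}
Thus $\norm{\bv-\ws}_2\le R/6$, and $\norm{\bu_{t+1}-\ws}_2\le R/3+R/6=R_{t+1}$.

Finally, keep only the $k_{t+3}$ largest entries of $\ws$. The resulting vector is within $R_{t+3}+R/6=R/8+R/6<R/3$ of $\bv$. Since $\bu_{t+1}$ is a sparsest vector within $R/3$ of $\bv$, we conclude that $|\cA_{t+1}|\le k_{t+3}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:cost}}
\begin{proof}
Put $\bm\Delta=\ws-\bu_t$ and $\ell=\sum_i|\bm\Delta_i|\,\norm{\bU_i}_2$. Note that $\norm{\bU_i}_2^2=\M_{ii}$. We bound the contributions of $\cA_t$ and of its complement to $\ell$, and then sample columns.

\emph{Coordinates in $\cA_t$.} Let $\cJ=\cS\setminus\cA_t$. Then $\norm{\ws_\cJ}_2\le\norm{\bm\Delta}_2\le R_t$, so $|\cA_t\cap\cS|\ge k_t$ by the definition of $k_t$. By Eq.~\eqref{eq:inv}, $|\cA_t\setminus\cS|\le k_{t+2}-k_t=d_{t+1}+d_{t+2}$. The Cauchy--Schwarz inequality and Lemma \ref{lem:round} give
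\begin{equation}
\sum_{i\in\cA_t}|\bm\Delta_i|\,\norm{\bU_i}_2\le R_t\Big(\sum_{i\in\cA_t}\M_{ii}\Big)^{1/2}\le\epsilon R_t\big(\sqrt{d_{t+1}}+\sqrt{d_{t+2}}\big). \label{eq:costA}
\end{equation}

\emph{Coordinates outside $\cA_t$.} These contribute at most $\epsilon\norm{\ws_\cJ}_1$. Fix an ordering of $\cS$ by decreasing magnitude of the coefficients, and let $\cH_s$ be its first $k_s$ indices. The entries of $\ws$ outside $\cH_s$ have norm at most $R_s$, and $\cH_s=\cS$ for all large $s$.

The entries outside $\cH_t\setminus\cJ$ have norm at most $2R_t=R_{t-1}$. Hence $|\cH_t\setminus\cJ|\ge k_{t-1}$, that is, $|\cH_t\cap\cJ|\le d_t$. For $j\ge1$, the set $\cH_{t+j}\setminus\cH_{t+j-1}$ has $d_{t+j}$ elements, and the entries on it have norm at most $R_{t+j-1}=2^{1-j}R_t$. These sets and $\cH_t\cap\cJ$ cover $\cJ$. Therefore
\begin{equation}
\norm{\ws_\cJ}_1\le R_t\Big(\sqrt{d_t}+\sum_{j\ge1}2^{1-j}\sqrt{d_{t+j}}\Big). \label{eq:costB}
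\end{equation}
Let $c_0=1$, $c_1=2$, $c_2=3/2$ and $c_j=2^{1-j}$ for $j\ge3$. These numbers sum to $5$. By Eqs.~\eqref{eq:costA} and \eqref{eq:costB} and the Cauchy--Schwarz inequality,
\begin{equation}
\ell^2\le\epsilon^2R_t^2\Big(\sum_{j\ge0}c_j\sqrt{d_{t+j}}\Big)^2\le5\epsilon^2R_t^2\sum_{j\ge0}c_jd_{t+j}. \label{eq:ell}
\end{equation}

\emph{Sampling.} We have $\norm{\bU\bm\Delta}_2\le\ell$. If $\ell\le R_t/30$, then $m_t=0$ works. Otherwise put $m=\lceil(30\ell/R_t)^2\rceil$ and $\rho=R_t\sqrt m/30$. Since $\rho\ge\ell$, the vector $\bU\bm\Delta/\rho$ is a convex combination of $\mathbf 0$ and the vectors $\pm\bar\bU_i$. Draw $m$ of these vectors independently, according to the weights of the combination. Their average has mean $\bU\bm\Delta/\rho$ and mean squared error at most $1/m$. So for some outcome,
\[
\Big\lVert\bU\bm\Delta-\frac\rho m\sum_{l=1}^m\xi_l\bar\bU_{i_l}\Big\rVert_2\le\frac\rho{\sqrt m}=\frac{R_t}{30}.
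\]
As $\rho/m=R_t/(30\sqrt m)$, this is Eq.~\eqref{eq:guess}. Finally, $m\le1800\ell^2/R_t^2$, and Eq.~\eqref{eq:ell} gives the stated bound.
\end{proof}

\subsection{Proof of Lemma \ref{lem:tradeoff}}
\begin{proof}
In Eq.~\eqref{eq:sdp}, replace the bound on $\N$ by $\norm{\N}_\infty\le\eta$. The pair $(\M^\star,\N^\star)$ remains feasible, so the value bound in Lemma \ref{lem:round} and the proof of Lemma \ref{lem:cost} are unchanged. Only the term $\h\T\N\h$ in Eq.~\eqref{eq:contract} needs a new bound.

Let $m'=\lceil2\cdot900^2k^2\eta^2\log(4p)\rceil$. Since $900k\eta>1$, we have $m'=\cO(k^2\eta^2\log p)$. In each round, also guess a vector $\tilde{\bm\Delta}$ equal to $\sqrt{2k}R_t$ times an average of $m'$ vectors, each of which is zero or a signed coordinate vector. Add to Eq.~\eqref{eq:feas} the constraint
\begin{equation}
\norm{\N(\bv-\bu_t-\tilde{\bm\Delta})}_\infty\le\frac{R_t}{225\sqrt{8k}}. \label{eq:extra}
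\end{equation}
Since $\norm{\ws-\bu_t}_1\le\sqrt{2k}R_t$, we can draw the $m'$ vectors independently so that $\E\tilde{\bm\Delta}=\ws-\bu_t$. Each coordinate of $\N\tilde{\bm\Delta}$ is then an average of $m'$ independent variables bounded by $\eta\sqrt{2k}R_t$. By Hoeffding's inequality and a union bound, with probability at least $1/2$,
\[
\norm{\N(\ws-\bu_t-\tilde{\bm\Delta})}_\infty\le\eta\sqrt{2k}\,R_t\sqrt{\frac{2\log(4p)}{m'}}\le\frac{R_t}{225\sqrt{8k}}.
\]
So $\ws$ satisfies Eq.~\eqref{eq:extra} for some guess. For that guess, $\h\T\N\h\le\norm{\h}_1\norm{\N\h}_\infty\le8R_t^2/900$, which is the bound used in Eq.~\eqref{eq:contract}. The rest of Section \ref{sec:list} applies as before. The extra guesses multiply the number of hints by $(2p+1)^{\tau m'}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:lowdeg}}
\begin{proof}
We may assume that $\zeta\le1/16$. Put $s=\sqrt{D(n+D)}/k$, so that $\zeta=Dk^2e^s/p$. Let $\norm{\cdot}$ denote the $L^2$ norm under the law in which all entries of $\G$ are independent standard Gaussians. The symbol $\E$ refers to the actual law of $(\cS,\G)$.

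Expand $f$ in products of Hermite polynomials of the entries. Write $f=\sum_\cJ f_\cJ$, where $f_\cJ$ collects the products that involve exactly the columns in $\cJ$. We say that such a function has \emph{type} $\cJ$. Functions of different types are orthogonal, and only sets with $|\cJ|\le D$ occur.

For $|\cI|\le k$, let $\E_\cI$ integrate out the columns in $\cI$ under the law in which their rows are i.i.d.\ $\cN(\mathbf 0,\I-\one\one\T/k)$. This is their law given any $\cS\supseteq\cI$. Given $\cS$, the columns outside $\cS$ are standard Gaussian and independent of $\G_\cS$.

\emph{Step 1: for $\cI\subseteq\cJ$, the function $\E_\cI f_\cJ$ has type $\cJ\setminus\cI$, and}
\begin{equation}
\norm{\E_\cI f_\cJ}^2\le e^{s|\cI|}\norm{f_\cJ}^2. \label{eq:herm}
\end{equation}
The statement about the type is immediate from the product form. For the inequality, let $i=|\cI|\ge1$ and $\rho=i/k$. After a rotation of $\R^\cI$, each row has $i-1$ standard coordinates and one independent coordinate $Z\sim\cN(0,1-\rho)$. Rotations preserve both the degree and $\norm{\cdot}$.

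Let $H_l$ be the orthonormal Hermite polynomials. The identity $\E e^{uZ-u^2/2}=e^{-\rho u^2/2}$ shows that $\E H_l(Z)=0$ for odd $l$, and that $(\E H_{2l}(Z))^2=\binom{2l}{l}(\rho/2)^{2l}$. The latter is the coefficient of $z^l$ in $(1-\rho^2z)^{-1/2}$. Hence the squared norm of the functional $\E_\cI$, on polynomials of degree at most $D$ in $\G_\cI$, is the sum of the coefficients of $(1-\rho^2z)^{-n/2}$ up to order $D/2$. This sum equals
\[
\sum_{l\le D/2}\frac{\frac n2(\frac n2+1)\cdots(\frac n2+l-1)}{l!}\rho^{2l}\le\sum_{l\ge0}\frac{\big(\rho^2D(n+D)\big)^l}{(2l)!}\le e^{si},
\]
where we used $(2l)!/l!\le D^l$ for $l\le D/2$. Apply this with the other columns fixed, and then integrate over them, to get Eq.~\eqref{eq:herm}.

\emph{Step 2: $\E f(\G)^2\ge\norm{f}^2/4$.} For a fixed set $\cS$, the conditional expectation of $f$ given $\G_{\cS^c}$ is the polynomial $\sum_\cJ\E_{\cS\cap\cJ}f_\cJ$. Let $\bar f$ be the average of these polynomials over $\cS$. Since $\G_{\cS^c}$ is standard Gaussian, two applications of Jensen's inequality give $\E f(\G)^2\ge\norm{\bar f}^2$. Write $\bar f=\sum_{i=0}^k\bar f_i$, where
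\[
\bar f_i=\sum_\cJ\ \sum_{\cI\subseteq\cJ,\,|\cI|=i}\P[\cS\cap\cJ=\cI]\ \E_\cI f_\cJ.
\]
Since $\P[\cS\cap\cJ=\emptyset]\ge1-Dk/p\ge1-\zeta$, we have $\norm{\bar f_0}\ge(1-\zeta)\norm{f}$.

For $i\ge1$, we have $\P[\cS\cap\cJ=\cI]\le(k/p)^i$. Group the terms of $\bar f_i$ by their type $\cJ\setminus\cI$. The groups are orthogonal, and each has at most $\binom pi$ terms. Each $\cJ$ has at most $\binom Di$ subsets of size $i$. By the Cauchy--Schwarz inequality within each group and by Eq.~\eqref{eq:herm},
\[
\norm{\bar f_i}^2\le\binom pi\Big(\frac kp\Big)^{2i}e^{si}\binom Di\norm{f}^2\le\frac{\zeta^i}{(i!)^2}\norm{f}^2.
\]
Therefore $\norm{\bar f}\ge(2-\zeta-e^{\sqrt\zeta})\norm{f}\ge\norm{f}/2$.

\emph{Step 3: the correlation is small.} Given $\cS$, the term $f_\cJ$ has mean zero unless $\cJ\subseteq\cS$. Hence
\[
\E\big[f(\G)\,1\{j\in\cS\}\big]=\sum_{|\cJ|\le k}\P\big[\cJ\cup\{j\}\subseteq\cS\big]\ \E_\cJ f_\cJ.
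\]
By Eq.~\eqref{eq:herm} and the Cauchy--Schwarz inequality, the square of this quantity is at most $\norm{f}^2$ times
\[
\sum_{\cJ\subseteq[p]}\Big(\frac kp\Big)^{2|\cJ\cup\{j\}|}e^{s|\cJ|}=\frac{k^2}{p^2}(1+e^s)\Big(1+\frac{k^2e^s}{p^2}\Big)^{p-1}\le\frac kp\cdot2\zeta e^\zeta\le\frac{4\zeta k}p.
\]
Let $F^2=\E f(\G)^2$. By Step 2, the correlation is at most $F\sqrt{16\zeta k/p}$. Consequently,
\[
\E\big(f(\G)-1\{j\in\cS\}\big)^2\ge F^2-2F\sqrt{16\zeta k/p}+\frac kp\ge(1-16\zeta)\frac kp.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:blocks}}
\begin{proof}
Let $q=\lfloor p/k\rfloor$, and write $k=b_1+\dots+b_r$ with integers $b_l\ge\lfloor k/r\rfloor$. Choose disjoint blocks $\cB_{l,j}\subseteq[p]$ of size $b_l$, for $l\in[r]$ and $j\in[q]$. Each $(j_1,\dots,j_r)\in[q]^r$ defines a support $\cS=\bigcup_l\cB_{l,j_l}$. These supports are distinct, and they are disjoint when $r=1$.

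For this support, and for each sample, put $\mu_l=\bar x^\star_{\cB_{l,j_l}}$. The adversary adds $\mu_l-\bar x^\star_{\cB_{l,j}}$ to every feature in $\cB_{l,j}$, and leaves the features outside the blocks unchanged. The perturbation vanishes on $\cS$, and it is Gaussian with variance at most $2/b_l$ on $\cB_{l,j}$. The observed sample satisfies
\[
\mathbf x_i=\big(\xs_i-\bar x^\star_{\cB_{l,j}}\big)+\mu_l\quad(i\in\cB_{l,j}),\qquad y=\beta\sum_{l=1}^rb_l\mu_l+e_y.
\]
For a standard Gaussian vector, the block averages are independent of each other, of the deviations from them, and of the features outside the blocks. Moreover, $\mu_l\sim\cN(0,1/b_l)$ for every choice of $j_l$. So the distribution of $(\mathbf x,y)$ does not depend on $(j_1,\dots,j_r)$. The samples are independent, so the same holds for $(\X,\y)$.
\end{proof}

\end{document}
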